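\documentclass[letter,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\real}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\boxend}{\hfill\ensuremath{\Box}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\allowdisplaybreaks

\title{\LARGE\bf The Square-Root Price of Learning Features\\ with Scalar Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several federated and gradient-free algorithms train a neural network by exchanging only random seeds and scalars, in the hope that communication will not grow with the network. We determine what this format costs when the network has to learn features. Consider a bias-free ReLU network of any fixed depth, with Gaussian seeds, inputs on the unit sphere of $\real^D$, and width $m$ polynomial in $D$. We prove that fitting $r$ ReLU features to error $\epsilon$ takes $\Theta(r\sqrt{mD}/\epsilon)$ bits, until this budget reaches order $m$, or order $rm$ for one hidden layer. The lower bound allows arbitrary local computation, adaptively chosen seeds, and weights that move arbitrarily far. It is matched by a scheme that uploads signs of random projections. With $o(\sqrt{mD})$ bits, the trained network does asymptotically no better than a low-degree polynomial, whatever the target. The total cost of scalar communication therefore cannot be both free of the width and polynomial in $D$. We also give lower bounds for Rademacher seeds and for pretrained networks with a new output layer.
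\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{fedavg}, a server and $N$ agents look for weights $x\in\real^d$ that solve
\begin{equation}\label{eq:fl}
\min_{x\in\real^d} f(x):=\frac1N\sum\nolimits_{n=1}^N f_n(x),
\end{equation}
where only agent $n$ knows $f_n$. Uploading $d$ numbers in every round is often too expensive. The \emph{FedScalar} algorithm of Rostami and Kia~\cite{fedscalar} uploads two: the seed of a random vector, and the inner product of that vector with the local update. The same format underlies evolution strategies~\cite{es}, forward gradients~\cite{forward} and zeroth-order training~\cite{mezo,fedkseed,decomfl}.

Short messages help only if few of them are needed. The stationarity bound in~\cite{fedscalar} is $O(d/\sqrt K)$ after $K$ rounds, and its authors suggest that a few more projections per agent might remove the factor $d$. Their target application is neural network training. The underlying question is thus whether a large network can be brought to a small loss with a number of scalars that does not depend on its size.

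Consider, for example, a network of width $m$ that has to reproduce $r$ ReLU neurons of a $D$-dimensional input. The target can be described to constant accuracy with $O(rD)$ bits at any width. Table~\ref{tab} shows that the cost in seeds and scalars does grow with the width.

\begin{table}[t]
\centering
\caption{Bits needed to convey $r$ neurons to small constant error, in the range of Corollary~\ref{cor}.}\label{tab}
\begin{tabular}{lc}
\hline
\textbf{Format} & \textbf{Bits}\\
\hline
Direct description of the neurons & $O(rD)$\\
Seeds and scalars (this paper) & $\Theta(r\sqrt{mD})$\\
One full model upload & at least $mD$\\
\hline
\end{tabular}
\end{table}

Earlier work bears on this question in three ways. The first line, \emph{convergence analysis}, obtains rates with little or no dependence on $d$ for linear models~\cite{acharya} or under a bound on the Hessian trace~\cite{mezo,decomfl,core,peng}. The accompanying lower bounds~\cite{peng,xia} count oracle calls on specially constructed objectives, and do not say which case neural networks fall into. The second line studies \emph{intrinsic dimension}, the least dimension of a random subspace that contains a good model. Li et al.~\cite{li} observed that it changes little with network size in their experiments. Larsen et al.~\cite{larsen} related it to the Gaussian width of a sublevel set, which they estimated for quadratic losses. The third and closest line concerns \emph{random and linearized networks}. Random-feature and tangent-kernel models cannot efficiently fit a single neuron~\cite{yehudai} and are limited to low-degree polynomials~\cite{ghorbani}. These results constrain a trained network only while its linearization is accurate~\cite{lazy}. Buzaglo et al.~\cite{buzaglo} bound from below the probability that a random quantized network reproduces a narrow teacher. Rubin et al.~\cite{rubin} use scaling heuristics to predict the cost of feature learning in Bayesian networks, including a square-root balance when a few neurons specialize.

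In this paper, we prove matching upper and lower bounds for nonlinear networks of every fixed depth. To our knowledge, they are the first such bounds for training in random subspaces. The lower bound makes no assumption on curvature or on the training dynamics. Its starting point is that each fixed transcript decodes to a randomly initialized network, so a $B$-bit method selects one of $2^B$ such networks. The main work is to show that a random deep network fits $r$ given neurons with probability only $\exp(-\Theta(r\sqrt{mD}/\epsilon))$.

\emph{Notations, terminologies and assumptions}: We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. The input $z$ is uniform on the unit sphere of $\real^D$. For vector-valued functions of $z$, we set $\langle g,h\rangle=\EX_z[g^\top h]$ and $\|h\|^2=\langle h,h\rangle$. With $\phi(t)=\sqrt2\max\{t,0\}$, the network is
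\begin{equation}\label{eq:net}
\Phi_0=z,\quad \Phi_l=\frac{\phi(W_l\Phi_{l-1})}{\sqrt m},\quad h_x=a\,\Phi_L .
\end{equation}
It has $L\ge1$ hidden layers of width $m$, a \emph{head} $a\in\real^{r\times m}$, and weights $x=(W_1,\dots,W_L,a)$. Since $\phi$ is positively homogeneous, any other scaling of the layers only multiplies $h_x$ by a constant. For a square-integrable target $y$, the global loss is $f(x)=\|h_x-y\|^2/r$. How the data are divided among the agents plays no role in the lower bounds.

We write $y_{\ge p}$ for the part of $y$ orthogonal to all polynomials of degree less than $p$. The dimension $n_p$ of the space of degree-$p$ spherical harmonics is nondecreasing in $p$ and at least $\binom Dp$. We set $B_{\max}=rm$ if $L=1$, and $B_{\max}=m$ if $L\ge2$.

\begin{assump}[Polynomial width]\label{as}
The depth $L$ and an integer $A\ge1$ are fixed, $r\le D\le m\le D^A$, and $D$ exceeds a constant depending on $L$ and $A$.\boxend
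\end{assump}

This assumption is in force throughout, except in Lemma~\ref{lem:head} and Proposition~\ref{prop:pre}, which do not need it. The positive constants $c,C$ depend only on $L$ and $A$, and may change from line to line.

\begin{algorithm}[t]
\caption{\textsc{Sign Encoding of the Teacher \eqref{eq:teacher}}}\label{alg}
{\small
\begin{algorithmic}[1]
\State \textbf{Server executes:}
\State $\omega_1,\dots,\omega_B\gets$ \textsc{ClientStage}
\State $x\gets\big(v_0+B^{-1/2}\sum_{k=1}^B\omega_kv_k\big)/\sqrt2$
\State $\lambda\gets B/(2^L\pi r\sqrt{mD})$
\State \textbf{output} $x$ with its head divided by $\lambda$
\smallskip
\Procedure{ClientStage}{}
\State $\Delta\gets0\in\real^d$; let $V_l$ be layer $l$ of $v_0$
\State Label $rJ$ first-layer units by the pairs $(i,j)$
\For{$i=1,\dots,r$}
\State $e_{i,1}\gets0\in\real^m$
\For{$j=1,\dots,J$}
\State Row $(i,j)$ of layer $1$ of $\Delta\gets\sqrt{|\alpha_{ij}|}\,u_{ij}$
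\State Entry $(i,j)$ of $e_{i,1}\gets\sgn(\alpha_{ij})\sqrt{|\alpha_{ij}|}$
\EndFor
\State $e_{i,l}\gets V_le_{i,l-1}/|V_le_{i,l-1}|$ for $l=2,\dots,L$
\State Row $i$ of the head of $\Delta\gets e_{i,L}$
\EndFor
\State \textbf{return} $\omega_k=\sgn(v_k^\top\Delta)$ for $k=1,\dots,B$
\EndProcedure
\end{algorithmic}}
\end{algorithm}

\section{The Communication Cost of Feature Learning}\label{sec:main}

We first specify the methods to which the results apply. As in the analysis of~\cite{fedscalar}, distinct seeds are modeled as producing independent random vectors.

\begin{defn}[Seed-and-scalar method]\label{def}
Let $v_0,v_1,\ldots\in\real^d$ be public, independent standard Gaussian vectors. A \emph{$B$-bit seed-and-scalar method} has at most $2^B$ possible transcripts $\mu$. Each layer $l$ of its final model, including the head, is a finite sum
\begin{equation}\label{eq:decode}
x^{(l)}(\mu)=\sum\nolimits_\xi c_{l,\xi}(\mu)\,v_\xi^{(l)},
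\end{equation}
with real coefficients determined by $\mu$. Which transcript occurs may depend in any way on the target, the data and all the vectors $v_\xi$.\boxend
\end{defn}

Gaussian \emph{FedScalar}, started from a Gaussian initialization $v_0$ and run with 32-bit seeds and scalars, is such a method with $B=64NK$. The definition also allows any number of local steps, momentum, weight decay, error feedback, layerwise step sizes and a search for favorable seeds.

For fixed $\mu$, the network \eqref{eq:decode} equals $s\,h_x$ with $s\ge0$ and $x$ standard Gaussian. We study its head and its hidden layers separately. For a feature map $\Phi$ with values in $\real^m$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the operator $w\mapsto w^\top\Phi$, and put $\tail_j(\Phi)=(\sum_{i>j}\sigma_i^2)^{1/2}$. This is the Hilbert--Schmidt distance to the operators of rank at most $j$, so it is $1$-Lipschitz with respect to $\|\Phi\|$.

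\begin{lem}[A random head adds noise]\label{lem:head}
Fix $\Phi$, $y$, $g$ and an integer $t\ge1$, under any input distribution. Let $h=a\Phi$ with $a$ standard Gaussian, and let $j=\lceil16t/r\rceil$. With probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:head}
\begin{aligned}
|\langle h,g\rangle|&\le\sqrt{2t}\,\big|\EX_z[g\Phi^\top]\big|,\\
\min_{s\in\real}\|h-sy\|&\ge\sqrt{r/2}\,\tail_j(\Phi).
\end{aligned}
\end{equation}
On this event, if $\tail_j(\Phi)>0$, then for all $s\ge0$,
\begin{equation}\label{eq:comb}
\langle y,g\rangle\le\|sh-y\|\Big(\|g\|+2\sqrt{\frac tr}\,\frac{|\EX_z[g\Phi^\top]|}{\tail_j(\Phi)}\Big).
\end{equation}
\end{lem}

Thus scaling up the head amplifies the noise along with the signal. The network can fit $g$ only if the hidden layers already correlate with it. The next lemma, which is the central estimate, shows how unlikely that is.

\begin{lem}[Random hidden layers rarely contain a given feature]\label{lem:hidden}
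Let $g=g_{\ge p}$ take values in $\real^r$, and put $\Gamma=\|\EX_z[gg^\top]\|_\op$. Let the hidden weights be standard Gaussian. For $1\le t\le cB_{\max}$, with probability at least $1-3e^{-t}$ we have $\tail_{\lfloor cm\rfloor}(\Phi_L)\ge c$ and
\begin{equation}\label{eq:corr}
\big|\EX_z[g\Phi_L^\top]\big|\le C\Big(\frac{\|g\|}{\sqrt{n_p}}+\sqrt{\frac{\Gamma t}{mD}}\Big).
\end{equation}
\end{lem}

For $L\ge2$, a direct use of Gaussian concentration gives only $\sqrt{\Gamma t/m}$ in \eqref{eq:corr}. The reason is that ReLU features have a nonzero mean, through which each later layer receives a sensitive bias vector. We condition on these biases. Whatever their values, the remaining randomness is invariant under rotations of the input, and the features are $\sqrt D$ times less sensitive to it.

\begin{thm}[Lower bound for every target]\label{thm:lower}
Fix $y$ and $p\ge1$ with $y_{\ge p}\ne0$. Define its effective number of features as
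\[
r_p=\|y_{\ge p}\|^2\big/\big\|\EX_z[y_{\ge p}y_{\ge p}^\top]\big\|_\op\in[1,r].
\]
For $1\le B\le cB_{\max}$, the network $h$ produced by any $B$-bit seed-and-scalar method satisfies, with probability at least $1-6e^{-B}$,
\begin{equation}\label{eq:lower}
\|h-y\|\ge\frac{\|y_{\ge p}\|}{1+C\sqrt{\dfrac{B}{r\,n_p}}+\dfrac{CB}{\sqrt{r\,r_p\,mD}}}.
\end{equation}
If $B=\lceil CK\log m\rceil\le cB_{\max}$, then with probability at least $1-7e^{-B}$ the same bound holds for all real linear combinations of $K$ fixed seed vectors.\boxend
\end{thm}

All proofs are in the appendix. The second term in the denominator of \eqref{eq:lower} is the familiar limit of kernel methods~\cite{ghorbani}: degree $p$ is out of reach until the budget is of order $D^p$. The third term measures feature learning, and it vanishes as the network gets wider. In particular, if $B=o(\min\{n_p,\sqrt{mD}\})$, then
\[
\|h-y\|\ge(1-o(1))\|y_{\ge p}\|,
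\]
and $\|y_{\ge p}\|$ is the error of the best polynomial of degree below $p$. This holds even if every agent knows $y$. The last part of the theorem shows that unlimited precision in the scalars saves at most a logarithmic factor.

The feature-learning term has the right order. Consider a \emph{teacher} with $J$ neurons per output,
\begin{equation}\label{eq:teacher}
y_i(z)=\sqrt D\sum_{j=1}^J\alpha_{ij}\phi(u_{ij}^\top z),\quad \sum_{j=1}^J|\alpha_{ij}|=1,
\end{equation}
where the $u_{ij}$ are unit vectors. Algorithm~\ref{alg} spends half of its signal on enlarging a few first-layer neurons and half on reading them out. The middle layers stay random and carry the signal at no cost.

\begin{thm}[Matching upper bound]\label{thm:upper}
If $rJ\le m$ and $1\le B\le B_{\max}/J$, then with probability at least $0.9$ the output of Algorithm~\ref{alg} has loss at most $Cr^2mD/B^2$.\boxend
\end{thm}

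The server in Algorithm~\ref{alg} does not know the teacher, while the encoding agent does. We do not claim that local SGD finds this encoding.

\begin{cor}[The price of a feature]\label{cor}
Let $y_i=\sqrt D\,\phi(u_i^\top z)$ with $u_1,\dots,u_r$ orthonormal, and let
\[
Cr\sqrt{mD}/B_{\max}\le\epsilon\le c .
\]
The least $B$ for which some seed-and-scalar method attains $f\le\epsilon^2$ with probability at least $0.9$ is $\Theta(r\sqrt{mD}/\epsilon)$. Moreover, for standard Gaussian $x$,
\begin{equation}\label{eq:ball}
\mathbb P\Big(\min_{s\ge0}\|sh_x-y\|\le\epsilon\sqrt r\Big)=e^{-\Theta(r\sqrt{mD}/\epsilon)}.
\end{equation}
\end{cor}

For this teacher, $u_i$ is the direction of $\EX_z[y_iz]$, so an agent with access to the data distribution can compute it. Some upper limit on the budget is unavoidable. For $L=1$, a real combination of $r(m+D)$ seed vectors can prescribe the head and $r$ first-layer rows, and so can reproduce the teacher exactly.

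\subsection{Other Seed Distributions and Pretrained Networks}

Rademacher vectors are recommended in~\cite{fedscalar} because they reduce variance. For one hidden layer, they do not avoid the lower bound.

\begin{prop}[Sub-Gaussian seeds]\label{prop:rad}
Let $L=1$ and $r\le\sqrt D$. Suppose that all entries of all vectors $v_\xi$ are independent, and that each entry $v$ has unit variance and satisfies $\EX e^{\theta v}\le e^{\theta^2/2}$ for all $\theta\in\real$. Then the lower bound $B\ge cr\sqrt{mD}/\epsilon$ of Corollary~\ref{cor} still holds.\boxend
\end{prop}

This covers any mix of Gaussian, Rademacher and uniform entries in the seeds and the initialization.

The mechanism also applies beyond ReLU networks. Take $r=1$, any input distribution, and any continuous family of feature maps $\Phi_w$ with fixed pretrained weights $w_0$. The method now outputs $w=w_0+\sum_\xi c_\xi(\mu)v_\xi$, together with a new head of the form \eqref{eq:decode}. Call $\rho=|c(\mu)|$ the \emph{scale} of the transcript.

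\begin{defn}[Rigid features]
Let $w=w_0+\rho Z$ with $Z$ standard Gaussian, and suppose $\EX\|\Phi_w\|^2<\infty$. The features are \emph{$(\nu,B)$-rigid at scale $\rho$}, where $\nu>0$, if the following two properties hold together with probability at least $3/4$. First, $\tail_{32B}(\Phi_w)\ge\nu$. Second, $\|\Phi_{w'}-\Phi_w\|\le\nu/(2\sqrt B)$ whenever $|w'-w|\le2\rho\sqrt B$.\boxend
\end{defn}

\begin{prop}[Rigid features act as a fixed kernel]\label{prop:pre}
Let $\|\cdot\|_\rho$ be the norm of the reproducing kernel Hilbert space of $k_\rho(z,z')=\EX[\Phi_w(z)^\top\Phi_w(z')]$. Fix $y$ and a number $\nu_\rho$ for each scale. With probability at least $1-4e^{-B}$, every transcript at whose scale the features are $(\nu_\rho,B)$-rigid gives a network with
\[
\|h-y\|\ge\frac1{16}\inf_{\tilde y}\Big\{\|y-\tilde y\|+\frac{\nu_\rho}{\sqrt B}\|\tilde y\|_\rho\Big\}.
\]
\end{prop}

The right-hand side is the value of a regularized regression problem whose kernel is fixed before fine-tuning. As an instance, take pretrained layers \eqref{eq:net} with operator norms $O(\sqrt m)$, unit-norm inputs, $D,B\le m$ and $\rho=O(1)$. Inequality \eqref{eq:stab} then gives the second rigidity property when $B$ is at most a small multiple of $\nu\sqrt m/\rho$. The first property has to be checked for the network at hand.

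\section{Worked Examples}

The following examples are consequences of the theorems. We report no simulations.

\emph{One neuron.} Take $r=1$ and a small constant $\epsilon$ in Corollary~\ref{cor}. Gaussian \emph{FedScalar} then needs $NK=\Omega(\sqrt{mD})$, which is $\Omega(\sqrt d)$ for one hidden layer. Sending several projections per round only divides the same total among fewer rounds. At width $m=D^A$ with $A\ge2$, the cost is of order $D^{(A+1)/2}$. Since $A$ is arbitrary, no bound that is polynomial in $D$ and $1/\epsilon$ can hold at all widths.

\emph{A full ReLU layer.} Take $L=1$ and $r=D$, so that $d=2mD$, and let $m/D$ be large. The cost is $\Theta(D\sqrt{mD}/\epsilon)$. At accuracy $\epsilon=C\sqrt{D/m}$ this is $\Theta(d)$, the same order as one full model upload.

\emph{An all-or-nothing transition.} Take $r=1$ and fix an even $p\ge A$. Put $u_0,\dots,u_{2p-1}$ at the angles $\pi j/p$ in a plane, with weights $\alpha_j=(-1)^j/(2p)$. This teacher is proportional to $\sum_{j<p}(-1)^j|u_j^\top z|$, so it is nonzero. By homogeneity, $\|y\|$ depends only on $p$. Rotation by $\pi/p$ in the plane negates $y$, so its angular frequencies are odd multiples of $p$, and $y=y_{\ge p}$. If $B=o(\sqrt{mD})$, then with probability tending to one the error is at least $(1-o(1))\|y\|$, that of the zero function. If $\sqrt{mD}=o(B)$ and $B\le m/(2p)$, then Algorithm~\ref{alg} has error $o(1)$ with probability at least $0.9$.

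\section{Conclusions}

We showed that a wide ReLU network trained through Gaussian seeds and scalars pays $\Theta(\sqrt{mD}/\epsilon)$ bits for each feature. With $o(\sqrt{mD})$ bits it faces the same polynomial barrier as a kernel method. The obstacle lies in the decoding rule \eqref{eq:decode}, so better local optimization cannot remove it. Width-free feature learning requires a different decoder, such as one whose directions are supported on a narrow subnetwork. Our results concern the loss and do not contradict bounds on the gradient norm. We have not proved the sharp bound for networks with biases, for deep networks with Rademacher seeds, or for coordinatewise nonlinear server updates such as Adam.

\begin{thebibliography}{99}
\bibitem{fedavg} H.~B. McMahan et al., ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{fedscalar} M.~Rostami and S.~S. Kia, ``FedScalar: Federated learning with scalar communication for bandwidth-constrained networks,'' arXiv:2410.02260, 2024.
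\bibitem{es} T.~Salimans et al., ``Evolution strategies as a scalable alternative to reinforcement learning,'' arXiv:1703.03864, 2017.
\bibitem{forward} A.~G. Baydin et al., ``Gradients without backpropagation,'' arXiv:2202.08587, 2022.
\bibitem{mezo} S.~Malladi et al., ``Fine-tuning language models with just forward passes,'' in \emph{NeurIPS}, 2023.
\bibitem{fedkseed} Z.~Qin et al., ``Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes,'' in \emph{ICML}, 2024.
\bibitem{decomfl} Z.~Li et al., ``Achieving dimension-free communication in federated learning via zeroth-order optimization,'' in \emph{ICLR}, 2025.
\bibitem{acharya} J.~Acharya, C.~De~Sa, D.~J. Foster, and K.~Sridharan, ``Distributed learning with sublinear communication,'' arXiv:1902.11259, 2019.
\bibitem{core} P.~Yue et al., ``CORE: Common random reconstruction for distributed optimization with provable low communication complexity,'' arXiv:2309.13307, 2023.
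\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia, ``Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace,'' arXiv:2610.27550, 2026.
\bibitem{xia} Y.~Xia and X.-T. Yuan, ``On global joint lower bounds in zeroth-order nonconvex optimization,'' arXiv:2610.19652, 2026.
\bibitem{li} C.~Li, H.~Farkhoor, R.~Liu, and J.~Yosinski, ``Measuring the intrinsic dimension of objective landscapes,'' in \emph{ICLR}, 2018.
\bibitem{larsen} B.~W. Larsen, S.~Fort, N.~Becker, and S.~Ganguli, ``How many degrees of freedom do we need to train deep networks: A loss landscape perspective,'' in \emph{ICLR}, 2022.
\bibitem{yehudai} G.~Yehudai and O.~Shamir, ``On the power and limitations of random features for understanding neural networks,'' in \emph{NeurIPS}, 2019.
\bibitem{ghorbani} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari, ``Linearized two-layers neural networks in high dimension,'' \emph{Ann. Statist.}, vol.~49, 2021.
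\bibitem{lazy} L.~Chizat, E.~Oyallon, and F.~Bach, ``On lazy training in differentiable programming,'' in \emph{NeurIPS}, 2019.
\bibitem{buzaglo} G.~Buzaglo et al., ``How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers,'' in \emph{ICML}, 2024.
\bibitem{rubin} N.~Rubin, O.~Davidovich, and Z.~Ringel, ``Mitigating the curse of detail: Scaling arguments for feature learning and sample complexity,'' arXiv preprint, 2025.
\bibitem{ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{ds} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{lm} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\bibitem{ah} K.~Atkinson and W.~Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
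\bibitem{cho} Y.~Cho and L.~K. Saul, ``Kernel methods for deep learning,'' in \emph{NeurIPS}, 2009.
\bibitem{dfs} A.~Daniely, R.~Frostig, and Y.~Singer, ``Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity,'' in \emph{NeurIPS}, 2016.
\bibitem{pv} Y.~Plan and R.~Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\setcounter{lem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

We first list the standard facts that we use, then prove an auxiliary lemma, and then prove the results of Section~\ref{sec:main}.

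(F1) If a set has standard Gaussian measure at least $1/2$, then a standard Gaussian point lies within distance $\sqrt{2t}$ of a point of that set with probability at least $1-e^{-t}$~\cite{ledoux}.

(F2) A standard Gaussian matrix with at most $m$ rows and $m$ columns has operator norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$~\cite{ds}.

(F3) For $s_i\ge0$ and independent standard Gaussians $\zeta_i$, we have $\sum s_i\zeta_i^2\ge\sum s_i-2(t\sum s_i^2)^{1/2}$ with probability at least $1-e^{-t}$~\cite[Lemma~1]{lm}.

(F4) On the sphere, a $1$-Lipschitz function has variance at most $1/(D-1)$. A rotation-invariant kernel acts as a scalar on each space of spherical harmonics. For $y^u=\sqrt D\,\phi(u^\top z)$ and unit vectors $u,u'$,
\begin{equation}\label{eq:zonal}
\langle y^u_{\ge p},y^{u'}\rangle=\sum\nolimits_{q\ge p}\varpi_qP_q(u^\top u').
\end{equation}
Here $\varpi_q$ is the squared norm of the degree-$q$ part of $y^u$, so $\sum_q\varpi_q=1$. The Gegenbauer polynomial is $P_q(t)=\EX(t+\mathrm i\chi\sqrt{1-t^2})^q$, where $\chi$ is one coordinate of a uniform unit vector in $\real^{D-1}$. See~\cite{ah}.

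(F5) For standard Gaussians $\zeta,\zeta'$ with correlation $t$~\cite{cho},
\[
\kappa(t):=\EX\phi(\zeta)\phi(\zeta')=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi}.
\]
Thus $\kappa$ is $1$-Lipschitz with values in $[0,1]$. Since $\kappa''(t)=1/(\pi\sqrt{1-t^2})$, its Taylor coefficients $\beta_q$ are nonnegative and sum to one. They satisfy $\beta_0=1/\pi$, $\beta_1=1/2$, and $\beta_q>0$ for every even $q$.

Finally, $\phi$ is $\sqrt2$-Lipschitz, so two sets of weights satisfy
\begin{equation}\label{eq:stab}
\begin{aligned}
\|\Phi_1-\Phi_1'\|&\le\sqrt{2/(mD)}\,|W_1-W_1'|,\\
\|\Phi_l-\Phi_l'\|&\le\sqrt{2/m}\,\big(|W_l-W_l'|\,\|\Phi_{l-1}\|\\
&\qquad+\|W_l'\|_\op\|\Phi_{l-1}-\Phi_{l-1}'\|\big).
\end{aligned}
\end{equation}
The second inequality holds for every $l\ge1$ and every input distribution. We write $\bar\Phi_l=\EX_z\Phi_l$.

\begin{lem}\label{lem:typ}
There is $c_0>0$ such that, with probability at least $1-e^{-c_0m}$, standard Gaussian weights satisfy
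\begin{equation}\label{eq:typ}
\|W_l\|_\op\le4\sqrt m,\ \ |\bar\Phi_l|\ge c_0,\ \ \tail_{\lfloor c_0m\rfloor}(\Phi_L)\ge c_0
\end{equation}
for $l=1,\dots,L$. If $L=1$, the last inequality holds with probability at least $1-e^{-c_0mD}$.
\end{lem}

\begin{proof}
We begin with the usual comparison to the infinite-width kernel, as in~\cite{dfs}. Let $\hat k_l(z,z')=\Phi_l(z)^\top\Phi_l(z')$, and let $k_l(z,z')$ be the $l$-fold iterate of $\kappa$ at $z^\top z'$. Put
\[
\delta_l^2=\sup\nolimits_{z,z'}\EX\big(\hat k_l(z,z')-k_l(z,z')\big)^2 .
\]
Fix $z,z'$, condition on the first $l-1$ layers, and set $s=|\Phi_{l-1}(z)||\Phi_{l-1}(z')|$. Then $\hat k_l$ has mean $s\kappa(\hat k_{l-1}/s)$, read as $0$ if $s=0$, and variance at most $6s^2/m$. By (F5) and $|\hat k_{l-1}|\le s$,
\[
|s\kappa(\hat k_{l-1}/s)-k_l|\le2|s-1|+|\hat k_{l-1}-k_{l-1}|.
\]
The number $s$ lies between $\hat k_{l-1}(z,z)$ and $\hat k_{l-1}(z',z')$, while $k_{l-1}(z,z)=1$. Hence
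\[
\delta_l\le5\delta_{l-1}+\sqrt{6/m}\,(1+\delta_{l-1}).
\]
Since $\delta_0=0$, this gives $\delta_l\le C/\sqrt m$.

By Markov's inequality and (F2), there is a set $T$ of weights, of measure at least $1/2$, on which three properties hold. All layers have operator norm at most $3\sqrt m$. Each $\hat k_l-k_l$ has Hilbert--Schmidt norm at most $C/\sqrt m$. Finally, $\tr\hat k_L\ge1-C/\sqrt m$.

Each $k_l$ is a convex combination of the positive semidefinite kernels $(z^\top z')^q$, which have trace one. The weight of $q=0$ is at least $1/\pi$. Thus on $T$,
\[
|\bar\Phi_l|^2=\EX_{z,z'}\hat k_l\ge1/\pi-C/\sqrt m\ge1/4 .
\]
Now take $q=2A$. Its weight $\gamma$ in $k_L$ is at least $2^{1-L}\beta_q>0$, and $\EX(z^\top z')^{2q}\le CD^{-q}\le C/m$. Any orthogonal projection $\Pi$ of rank $j\ge1$ has Hilbert--Schmidt norm $\sqrt j$, so on $T$,
\[
\tr(\Pi\hat k_L)\le1-\gamma+C\sqrt{j/m}.
\]
Since $\tail_j(\Phi_L)^2=\tr\hat k_L-\max_\Pi\tr(\Pi\hat k_L)$, we get $\tail_j(\Phi_L)^2\ge\gamma/2$ on $T$ for $j\le cm$.

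Let $\eta\le1$ be a small constant. By (F1), the weights lie within $\eta\sqrt m$ of a point of $T$ with probability at least $1-e^{-\eta^2m/2}$. In that case their operator norms are at most $4\sqrt m$, and by \eqref{eq:stab} all features are within $C\eta$ of those at that point. This proves \eqref{eq:typ}. For $L=1$, the first line of \eqref{eq:stab} allows the distance $\eta\sqrt{mD}$ in the bound on the tail.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:head}]
The variable $\langle h,g\rangle$ is a centered Gaussian with standard deviation $|\EX_z[g\Phi^\top]|$. The first inequality in \eqref{eq:head} therefore fails with probability at most $2e^{-t}$.

The operator $a\mapsto a\Phi$ has singular values $\sigma_i$, each repeated $r$ times. Compose it with the projection orthogonal to $y$, and let $s_1\ge s_2\ge\cdots$ be the squared singular values of the result. The projection changes the operator by rank at most one. By interlacing and $jr\ge16t$,
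\[
\sum\nolimits_{i\ge16t}s_i\ge r\tail_j(\Phi)^2 .
\]
The quantity $\min_s\|h-sy\|^2$ is distributed as $\sum s_i\zeta_i^2$. Put $s_i'=\min\{s_i,s_{16t}\}$ and $S=\sum s_i'$. Then $S\ge r\tail_j(\Phi)^2$ and $S\ge16t\,s_{16t}$, so $\sum(s_i')^2\le S^2/(16t)$. By (F3), $\sum s_i'\zeta_i^2\ge S/2$ with probability at least $1-e^{-t}$. This proves \eqref{eq:head}.

For \eqref{eq:comb}, write $\langle y,g\rangle\le\|sh-y\|\|g\|+s|\langle h,g\rangle|$. The second line of \eqref{eq:head} gives $s\sqrt{r/2}\,\tail_j(\Phi)\le\|sh-y\|$, and the first line bounds $|\langle h,g\rangle|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
By Lemma~\ref{lem:typ} and $r\le D$, the bound on the tail fails with probability at most $e^{-t}$. It remains to prove that \eqref{eq:corr} fails with probability at most $2e^{-t}$. Suppose first that $L\ge2$.

\emph{Step 1: Separating the biases.} Take independent standard Gaussian matrices $G_1,\dots,G_L$ and vectors $b_2,\dots,b_L\in\real^m$. Set $W_1=G_1$, and define recursively
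\[
e_l=\frac{\bar\Phi_{l-1}}{|\bar\Phi_{l-1}|},\qquad W_l=b_le_l^\top+G_l(I-e_le_l^\top).
\]
If $\bar\Phi_{l-1}=0$, let $e_l$ be a fixed unit vector. Given the earlier layers, $W_l$ is standard Gaussian, so the weights have the correct joint law.

Let $\mathcal G$ be the event that \eqref{eq:typ} holds and $\|G_l\|_\op\le3\sqrt m$ for all $l$. Then $\mathbb P(\mathcal G^c)\le e^{-cm}$. On $\mathcal G$ we have $|b_l|=|W_le_l|\le4\sqrt m$, and every $\Phi_l$ is bounded by $C$ and $C$-Lipschitz in $z$. By Markov's inequality, $\mathbb P(\mathcal G\mid b)\ge3/4$ for all $b=(b_2,\dots,b_L)$ outside a set of probability $4e^{-cm}$. Fix such a $b$.

\emph{Step 2: Symmetry.} Let $U$ be orthogonal. By induction on $l$, replacing $G_1$ with $G_1U$ replaces $\Phi_l(z)$ with $\Phi_l(Uz)$, and leaves $\bar\Phi_l$ and $W_2,\dots,W_L$ unchanged. It also preserves $\mathcal G$ and the law of $G=(G_1,\dots,G_L)$. Therefore
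\[
k_b(z,z')=\EX\big[\mathbf 1_{\mathcal G}\,\Phi_L(z)^\top\Phi_L(z')\mid b\big]
\]
is rotation-invariant. It is positive semidefinite with trace at most $C$, so by (F4) its eigenvalue in degree $q$ is at most $C/n_q$. Since $g=g_{\ge p}$,
\[
\EX\big[\mathbf 1_{\mathcal G}\,|\EX_z[g\Phi_L^\top]|^2\mid b\big]\le C\|g\|^2/n_p .
\]
Let $T_b$ be the set of $G$ for which $\mathcal G$ holds and $|\EX_z[g\Phi_L^\top]|^2$ is at most four times this bound. By Markov's inequality, $T_b$ has measure at least $1/2$.

\emph{Step 3: Stability at fixed biases.} We claim that if $\mathcal G$ holds for both $(G,b)$ and $(G',b)$, then
\begin{equation}\label{eq:lip}
\|\Phi_l-\Phi_l'\|\le C|G-G'|/\sqrt{mD}.
\end{equation}
For $l=1$ this is \eqref{eq:stab}. For $l\ge2$, put
\[
M=(G_l-G_l')(I-e_le_l^\top),\qquad W_l''=W_l-M.
\]
Since $M\bar\Phi_{l-1}=0$,
\begin{align*}
W_l\Phi_{l-1}-W_l'\Phi_{l-1}'={}&M(\Phi_{l-1}-\bar\Phi_{l-1})\\
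&+(W_l''-W_l')\Phi_{l-1}\\
&+W_l'(\Phi_{l-1}-\Phi_{l-1}').
\end{align*}
Apply the variance bound in (F4) to each coordinate of $M\Phi_{l-1}$. This shows that the first term has norm at most $C|G_l-G_l'|/\sqrt D$. For the second term, $W_l''=b_le_l^\top+G_l'(I-e_le_l^\top)$, so
\begin{align*}
\|W_l''-W_l'\|_\op&\le(|b_l|+2\|G_l'\|_\op)|e_l-e_l'|,\\
|e_l-e_l'|&\le2\|\Phi_{l-1}-\Phi_{l-1}'\|/c_0 .
\end{align*}
Thus the second and third terms have norm at most $C\sqrt m\,\|\Phi_{l-1}-\Phi_{l-1}'\|$. Multiplying by $\sqrt{2/m}$ gives
\[
\|\Phi_l-\Phi_l'\|\le\frac{C|G_l-G_l'|}{\sqrt{mD}}+C\|\Phi_{l-1}-\Phi_{l-1}'\|,
\]
and \eqref{eq:lip} follows by induction.

\emph{Step 4: Concentration.} By (F1), with conditional probability at least $1-e^{-t}$, there is $G'\in T_b$ with $|G-G'|\le\sqrt{2t}$. For any vector-valued $\Psi$, the definition of $\Gamma$ gives $|\EX_z[g\Psi^\top]|\le\sqrt\Gamma\,\|\Psi\|$. If $\mathcal G$ holds for $(G,b)$, we apply this to $\Psi=\Phi_L-\Phi_L'$ and use \eqref{eq:lip} to obtain \eqref{eq:corr}. The total failure probability is at most $e^{-t}+5e^{-cm}$. This is at most $2e^{-t}$ when $t$ is at most a small multiple of $m$.

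For $L=1$ there is no $b$, and we take $\mathcal G$ to be the whole space. The kernel in Step~2 then has trace one, and \eqref{eq:lip} holds for all weights. Hence \eqref{eq:corr} fails with probability at most $e^{-t}$ for every $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a transcript. The layers in \eqref{eq:decode} are independent, and each is a nonnegative multiple of a standard Gaussian matrix. By homogeneity, $h=sh_x$ with $s\ge0$ and $x$ standard Gaussian.

Take $g=y_{\ge p}$ and $t=2B$. Apply Lemma~\ref{lem:hidden}, and then Lemma~\ref{lem:head} conditionally on the hidden layers. The index $\lceil32B/r\rceil$ is at most $\lfloor cm\rfloor$, because $B$ is at most a small multiple of $rm$. Except with probability $6e^{-2B}$, inequality \eqref{eq:comb} gives
\[
\|g\|^2\le\|h-y\|\Big(\|g\|+C\|g\|\sqrt{\frac B{rn_p}}+\frac{CB\sqrt\Gamma}{\sqrt{rmD}}\Big).
\]
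Dividing by $\|g\|$ and using $\Gamma=\|g\|^2/r_p$ yields \eqref{eq:lower}. By a union bound, it holds for all $2^B$ transcripts at once with probability at least $1-6e^{-B}$. In particular, it holds for the transcript that occurs.

For real coefficients, homogeneity lets us consider the networks $h_x$ whose coefficient vector is a unit vector of $\real^K$. Except with probability $Ke^{-d/2}\le e^{-B}$, all $K$ seed vectors have norm at most $2\sqrt d$. Then by \eqref{eq:stab}, $h_x$ is an $m^C$-Lipschitz function of the coefficient vector. Choose a fixed net of the unit sphere, fine enough that each $h_x$ is within $m^{-2}$ of the network at a net point. The net has at most $m^{CK}\le2^B$ points.

By the argument above, with probability at least $1-6e^{-B}$, all net points satisfy
\begin{align*}
|\langle h_x,g\rangle|&\le C\|g\|\big(\sqrt{B/n_p}+B/\sqrt{r_pmD}\big),\\
\min\nolimits_s\|h_x-sy\|&\ge c\sqrt r .
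\end{align*}
A change of $m^{-2}$ in $h_x$ affects only the constants in these bounds. They therefore hold for all unit coefficient vectors, and \eqref{eq:lower} follows as in the derivation of \eqref{eq:comb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: The decoded weights.} The server's sum is the linear estimator used in one-bit compressed sensing~\cite{pv}. Condition on $v_0$. This fixes $\Delta$, and $|\Delta|^2=2r$. The component of $B^{-1/2}\sum_k\omega_kv_k$ along $\Delta$ has mean $\sqrt{2B/\pi}$ and variance at most one. Its orthogonal component is standard Gaussian on $\Delta^\perp$. Complete the latter with an independent Gaussian along $\Delta$ to obtain a standard Gaussian $Z\in\real^d$, which is independent of $v_0$. With $\tau^2=B/(2\pi r)$, the vector $x$ in line~3 satisfies
\[
\EX|x-x^\circ|^2\le1,\qquad x^\circ:=(v_0+Z)/\sqrt2+\tau\Delta .
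\]
We first analyze the network $x^\circ$. Expectations below are over the weights and $z$. Fix an output $i$, and put $s_l=e_{i,l}^\top\Phi_l$.

\emph{Step 2: The first layer.} Unit $(i,j)$ has preactivation $\tau\sqrt{|\alpha_{ij}|}\,u_{ij}^\top z$ plus a standard Gaussian. Removing these Gaussians would turn $s_1$ into $\tau y_i/\sqrt{mD}$. Since $\sum_j\sqrt{|\alpha_{ij}|}\le\sqrt J$,
\[
\EX\big(s_1-\tau y_i/\sqrt{mD}\big)^2\le2J/m .
\]
Also, $\EX|\Phi_1|^2\le2(1+\tau^2r/(mD))\le4$. The later hidden layers of $x^\circ$ are standard Gaussian, so $\EX|\Phi_l|^2=\EX|\Phi_1|^2$ for all $l\ge1$.

\emph{Step 3: The middle layers.} For $l\ge2$, condition on $z$ and on the earlier layers of $v_0$ and $Z$. Put $X=V_le_{i,l-1}$ and $Y=W_l\Phi_{l-1}$. The pairs $(X_k,Y_k)$ are independent centered Gaussian pairs, with variances $1$ and $|\Phi_{l-1}|^2$ and covariance $s_{l-1}/\sqrt2$. Since $\phi(t)=(t+|t|)/\sqrt2$, the average
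\[
\tilde s_l=\frac1m\sum\nolimits_kX_k\phi(Y_k)=\frac{|X|}{\sqrt m}\,s_l
\]
has conditional mean $s_{l-1}/2$ and conditional variance at most $6|\Phi_{l-1}|^2/m$. Moreover,
\[
|s_l-\tilde s_l|\le\big|1-|X|/\sqrt m\big|\,|\Phi_l| .
\]
The two factors have conditional fourth moments at most $C/m^2$ and $6|\Phi_{l-1}|^4$. By Cauchy--Schwarz, $\EX(s_l-s_{l-1}/2)^2\le C/m$. Together with Step~2, this gives
\[
\EX\big(s_L-2^{1-L}\tau y_i/\sqrt{mD}\big)^2\le CJ/m .
\]

\emph{Step 4: The head.} Output $i$ of $h_{x^\circ}$ is $\tau s_L$ plus the inner product of $\Phi_L$ with an independent standard Gaussian vector. We have $\lambda=2^{1-L}\tau^2/\sqrt{mD}$ and $\tau^2J\le m$. Summing over the outputs gives $\EX\|h_{x^\circ}-\lambda y\|^2\le Cr$.

It remains to pass from $x^\circ$ to $x$. The head of $\tau\Delta$ has operator norm at most $\sqrt m$. For $L=1$, this holds because its rows are orthogonal and $\tau^2\le m$. For $L\ge2$, it holds because $\tau^2r\le B\le m$. By (F2) and Markov's inequality, with probability at least $0.9$ all of the following hold:
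\begin{itemize}
\item $|x-x^\circ|\le C$ and $\|h_{x^\circ}-\lambda y\|\le C\sqrt r$;
\item every feature map $\Phi_l$ of $x^\circ$ has norm at most $C$;
\item the head and layers $2,\dots,L$ of $x^\circ$ have operator norm at most $C\sqrt m$.
\end{itemize}
Then \eqref{eq:stab} shows that the last features of $x$ and $x^\circ$ differ by at most $C/\sqrt m$, so $\|h_x-h_{x^\circ}\|\le C$. Hence
\[
\|h_x/\lambda-y\|^2/r\le C/\lambda^2\le Cr^2mD/B^2 .
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm:upper} with $J=1$ gives the upper bound on $B$.

For the lower bound, fix $p\ge1$. The norm of $(y_i)_{\ge p}$ is the $L^2$ distance from $\phi$ to the univariate polynomials of degree below $p$, under the law of $\sqrt D\,z_1$. This distance is a continuous function of finitely many moments of that variable and of its positive part. As $D\to\infty$, it therefore converges to the corresponding Gaussian distance, which is positive. Thus $\|y_{\ge p}\|\ge c\sqrt r$ for any $p$ that depends only on $A$.

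By (F4), $P_1(0)=0$ and $|P_q(0)|\le\EX\chi^2=1/(D-1)$ for $q\ge2$. By \eqref{eq:zonal}, each off-diagonal entry of $\EX_z[y_{\ge p}y_{\ge p}^\top]$ is at most $1/(D-1)$ times the common diagonal entry in absolute value. Since $r\le D$, this gives $r_p\ge r/2$.

Take $p=A$, so that $n_p\ge cm$ and $B/(rn_p)\le C$. Then \eqref{eq:lower} becomes
\begin{equation}\label{eq:rms}
\frac{\|h-y\|}{\sqrt r}\ge\frac{c}{1+B/(r\sqrt{mD})}.
\end{equation}
Let $B^*=\lfloor c_1r\sqrt{mD}/\epsilon\rfloor$ with $c_1$ small. In the stated range of $\epsilon$, we have $B^*\le cB_{\max}$, and the right-hand side of \eqref{eq:rms} at $B=B^*$ exceeds $\epsilon$. A method that uses fewer bits is also a $B^*$-bit method. It therefore succeeds with probability at most $6e^{-B^*}<0.9$.

The single-transcript estimate in the proof of Theorem~\ref{thm:lower} holds for all $s\ge0$ at once. It bounds the probability in \eqref{eq:ball} by $6e^{-2B^*}$. Conversely, for each fixed sign sequence, the vector in line~3 of Algorithm~\ref{alg} is standard Gaussian. With $B=\lceil Cr\sqrt{mD}/\epsilon\rceil$, one of these $2^B$ vectors realizes the event in \eqref{eq:ball} with probability at least $0.9$. The probability in \eqref{eq:ball} is thus at least $0.9\cdot2^{-B}$.
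\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rad}]
Fix a transcript and normalize the coefficients of each layer. The weights are then independent, have unit variance, and satisfy the same exponential moment bound as the seeds. Let $w_1,\dots,w_m$ be the first-layer rows. Each satisfies $D/2\le|w_j|^2\le2D$ except with probability $e^{-cD}$. We re-establish the three estimates behind \eqref{eq:rms}, for $t=2B\le crm$.

\emph{The head.} For a positive semidefinite $M$, the Hanson--Wright inequality~\cite{rv} shows that a vector $a$ with such entries satisfies
\[
\mathbb P(a^\top Ma<\tr M/2)\le2e^{-c\tr M/\|M\|_\op}.
\]
Using this in place of (F3) proves Lemma~\ref{lem:head} with $16$ replaced by a larger constant. The first inequality in \eqref{eq:head} needs only the exponential moment bound.

\emph{The tail.} Scan the rows in order. Keep $w_j$ if $|w_j|^2\ge D/2$ and $|w_j^\top w_i|\le D^{1/3}|w_i|$ for every row $w_i$ kept earlier. Given the past, a row is discarded with probability at most
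\[
e^{-cD}+2me^{-D^{2/3}/2}\le e^{-4\sqrt D}.
\]
So at least $m/2$ rows are kept, except with probability $2^me^{-2m\sqrt D}\le e^{-rm}$.

The cosines $\theta_{ij}$ between distinct kept rows are at most $\sqrt2D^{-1/6}$ in absolute value. For $q=6A+2$, diagonal dominance gives $(\theta_{ij}^q)\succeq I/2$. By homogeneity, the Gram matrix of the kept features has entries $|w_i||w_j|\kappa(\theta_{ij})/(mD)$. By (F5), it dominates $\beta_qI/(4m)$. Hence $\tail_{\lfloor m/4\rfloor}(\Phi_1)^2\ge\beta_q/16$.

\emph{The correlation.} Take $p=2A+4$ and $g=y_{\ge p}$. The integral formula in (F4) gives $|P_q(\theta)|\le C(|\theta|^p+D^{-p/2})$ for all $q\ge p$ and $|\theta|\le1$. For one row $w$, define
\[
X=D\,|\EX_z[g\,\phi(w^\top z)]|^2,\qquad R=\max\nolimits_i(u_i^\top w)^2 .
\]
By \eqref{eq:zonal} and the orthonormality of the $u_i$, for $w\ne0$,
\[
X\le CR\,(R/|w|^2)^{p-2}+C|w|^2D^{1-p}.
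\]
If $R\le\sqrt D$ and $D/2\le|w|^2\le2D$, this is at most $1/m$. These conditions fail with probability at most $e^{-c\sqrt D}$. In all cases $X\le C(R+|w|^2/D)$, so $\EX e^{2c_2X}\le Cr$ for a small constant $c_2\le1$. By Cauchy--Schwarz,
\[
\EX e^{c_2X}\le e^{1/m}+\big(Cre^{-c\sqrt D}\big)^{1/2}\le e^{2/m}.
\]
The rows are independent, so with probability at least $1-e^{-t}$,
\[
|\EX_z[g\Phi_1^\top]|^2=\frac1{mD}\sum\nolimits_jX_j\le\frac{t+2}{c_2mD}.
\]
These three estimates and $\|g\|\ge c\sqrt r$ give \eqref{eq:rms} through \eqref{eq:comb}. The union bound over transcripts and the choice of $B^*$ are as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pre}]
Fix a transcript at whose scale $\rho$ the features are rigid, and write $\nu=\nu_\rho$. Let $Q(y)$ be the infimum in the statement. It is a seminorm with $Q(\tilde y)\le\|\tilde y\|$ and $Q(\tilde y)\le\nu\|\tilde y\|_\rho/\sqrt B$. By the Hahn--Banach theorem, there is a function $g$ with
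\[
\langle y,g\rangle=Q(y),\qquad\|g\|\le1,\qquad\langle g,k_\rho g\rangle\le\nu^2/B .
\]
Since $\langle g,k_\rho g\rangle=\EX|\EX_z[g\Phi_w^\top]|^2$, Markov's inequality gives $|\EX_z[g\Phi_w^\top]|\le2\nu/\sqrt B$ with probability at least $3/4$. The set of $Z$ on which this bound and both rigidity properties hold has measure at least $1/2$.

By (F1), except with probability $e^{-2B}$, the decoded weights lie within $2\rho\sqrt B$ of the weights given by a point of this set. Their feature map $\Phi$ then satisfies
\[
|\EX_z[g\Phi^\top]|\le\frac{5\nu}{2\sqrt B},\qquad\tail_{32B}(\Phi)\ge\frac\nu2 .
\]
Lemma~\ref{lem:head} with $t=2B$ now gives
\[
Q(y)\le(1+10\sqrt2)\|h-y\|\le16\|h-y\|,
\]
except with a further probability $3e^{-2B}$. A union bound over the $2^B$ transcripts completes the proof.
\end{proof}

\end{document}
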